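# The Information Projection and Other Divergences in Moment Inequality Models: Agreement, Rigidity, and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a first-order stochastic dominance constraint, the information projection can be computed by least squares. We determine all moment inequality models with this property. Take any smooth divergence whose normalized third derivative at one differs from that of relative entropy, such as least squares, Hellinger distance or empirical likelihood. If the two projections agree for all reference distributions in an arbitrarily small neighborhood of the model, then the model is the core of a submodular set function. All divergences then share a minimizer, for every reference distribution. No compactness, constraint qualification or dual attainment is assumed. The conclusion is stable under approximate agreement, with constants that depend on neither the sample space nor the number of inequalities. On a finite sample space, the two projections either coincide identically or separate at second order. Earlier converses of this kind assume a common solution for a whole family of criteria.

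OR/MS Subject Classification: (i) Probability: Divergences and capacities; (ii) Programming: Submodular and infinite-dimensional optimization.

## 1 Introduction

Moment restrictions rarely determine a distribution. A common remedy is to select the feasible density that is nearest to a reference density $q$, by solving

$$
\text{minimize}\quad D_g(p\|q)=\int g(p/q)\,q\,d\mu\qquad\text{subject to}\quad \int f_\gamma\,p\,d\mu\le 0\quad\forall\gamma\in\Gamma. \tag{1.1}
$$

When $D_g$ is relative entropy, the solution is the $I$-projection. Other convex functions $g$ give least squares and empirical likelihood.

Tabri (2021) develops duality and discretization for the $I$-projection when $\Gamma$ is infinite. Section 5.2 of that paper contrasts discretization with a shortcut due to Bhattacharya and Dykstra (1995): under one stochastic order constraint, a least-squares calculation gives the $I$-projection exactly. This comparison suggests a question. *For which moment inequality models does least squares, or any one other divergence, return the $I$-projection?*

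A sufficient condition is classical. If the constraints read $P(A)\le\tau(A)$ with $\tau$ submodular, then one feasible distribution minimizes all divergences at once (Huber and Strassen, 1973; Fujishige, 1980; see also Veinott, 1971). Stochastic dominance and the inequalities of Artstein (1983) for random sets have this form. The converses we know of start from the full conclusion. Huber and Strassen (1973, Section 7) assume a distribution that is least favorable for tests of every level. Schoot Uiterkamp (2025) assumes least majorized elements, which minimize a whole class of convex objectives.

We show that two divergences suffice, and that they need only be compared near the model. Suppose $g'''(1)/g''(1)\neq-1$. We prove that

(i) if relative entropy and $D_g$ have nearly the same minimizers for references near the model, then the model is nearly submodular, uniformly over all sample spaces;

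(ii) exact agreement near the model holds if and only if the model is submodular; and

(iii) on a finite sample space, every other model separates the two projections at second order in the distance from the reference to the model.

The main difficulty is that a minimum divergence problem only compares densities dominated by the reference. In infinite dimensions, the densities that nearly maximize two nearby linear functionals can be mutually singular. We modify the functional slightly so that a near-maximizer dominates most of a prescribed competitor. Agreement of the projections then yields a differential equation for the model's support function, and that equation forces the support function to be a Choquet integral.

Section 2 gives a small example and Section 3 fixes notation. Section 4 contains the theorems and their proofs. Section 5 discusses their scope, and Section 6 applies them to the examples of Tabri (2021). The Appendix contains four lemmas.

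## 2 Illustrative Example: Monitoring a Graded Process

Suppose that a process produces items of grade 1, 2 or 3, with in-control distribution $q=(1/3,1/3,1/3)$. An information chart estimates the current distribution by projecting $q$ onto the distributions compatible with the data.

First let the data be censored. A quarter of the items are recorded as $\{1,2\}$, a quarter as $\{2,3\}$, and half as $\{3\}$. The compatible distributions are those with $p_1\le 1/4$ and $1/2\le p_3\le 3/4$. By Jensen's inequality, $(1/4,1/4,1/2)$ minimizes every divergence.

Now suppose the data say only that the mean grade is at least $5/2$. Least squares gives $(1/12,1/3,7/12)$, whereas the $I$-projection is approximately $(0.116,0.268,0.616)$.

So the choice of divergence is irrelevant in the first case and matters in the second. Our results exclude an intermediate kind of model, in which these two divergences always agree but a third does not.

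## 3 Setup and Preliminaries

Let $(\Omega,\mathcal F,\mu)$ be a $\sigma$-finite measure space. For a probability density $p$ and a bounded measurable function $y$, write $\langle p,y\rangle=\int yp\,d\mu$ and $p(A)=\langle p,1_A\rangle$. The $L_1(\mu)$-norm is $\|\cdot\|$.

A *model* is a nonempty closed convex set $\mathcal M\subset L_1(\mu)$ of densities. By the Hahn–Banach theorem, the models are exactly the nonempty feasible sets of (1.1) in which each moment function is bounded. By Fatou's lemma, moment functions that are only bounded below also define models. Put

$$
h(y)=\sup_{p\in\mathcal M}\langle p,y\rangle,\qquad \sigma(A)=h(1_A),\qquad
\delta(\mathcal M)=\sup_{0\le y\le 1}\left\{\int_0^1\sigma(\{y>s\})\,ds-h(y)\right\}.
$$

The *defect* $\delta(\mathcal M)$ is nonnegative. It vanishes exactly when $h$ is the Choquet integral with respect to $\sigma$.

**Definition 1 (Submodular Model).** A model is *submodular* if it equals $\{p: p(A)\le\tau(A)\ \forall A\in\mathcal L\}$, where $\mathcal L\subset\mathcal F$ is a lattice of sets containing $\emptyset$ and $\Omega$, and $\tau:\mathcal L\to\mathbb R$ satisfies $\tau(\emptyset)=0$, $\tau(\Omega)=1$ and

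$$\tau(A\cup B)+\tau(A\cap B)\le\tau(A)+\tau(B).$$

A *generator* is a convex, lower semicontinuous function $g:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and has $g(1)=0$. We define $D_g(p\|q)$ by (1.1) if $p\ll q$, and as $+\infty$ otherwise. Its infimum over $p\in\mathcal M$ is $D_g(\mathcal M\|q)$. A generator is *regular* if it is $C^3$ near 1 and is scaled so that $g''(1)=1$. Relative entropy is $I=D_{g_0}$, where $g_0(s)=s\log s-s+1$ and $g_0'''(1)=-1$.

For $c\ge0$, put $E_c(p)=\int(cq-p)_+\,d\mu$. Taylor's formula gives, for every generator $\psi$ with right derivative $\psi'$ and every $p\ll q$,

$$
D_\psi(p\|q)=\int_{(0,\infty)}\big(E_c(p)-(c-1)_+\big)\,d\psi'(c). \tag{3.1}
$$

Let $\mathcal N_\eta$ be the set of densities $q$ such that $e^{-\eta}p\le q\le e^\eta p$ for some $p\in\mathcal M$. We measure the disagreement of two divergences on this neighborhood by

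$$
\varepsilon_\eta(\mathcal M;g_1,g_2)=\sup_{q\in\mathcal N_\eta}\big\{D_{g_1+g_2}(\mathcal M\|q)-D_{g_1}(\mathcal M\|q)-D_{g_2}(\mathcal M\|q)\big\}.
$$

The expression in braces is the least total loss from using one density for both problems. It is defined even if the minima are not attained.

We use three standard results.

1. If $I(\mathcal M\|q)<\infty$, the $I$-projection exists and is unique (Csiszár, 1975, Theorem 2.1).
2. Let $X$ be convex and let $Y$ be compact and convex. If a real function $L(x,y)$ is convex in $x$, and concave and upper semicontinuous in $y$, then $\inf_x\max_yL=\max_y\inf_xL$ (Fan, 1953).
3. Let $\tau$ be monotone and submodular on $\mathcal F$, with $\tau(\emptyset)=0$ and $\tau(\Omega)=1$. For every finite chain of sets, some finitely additive probability lies below $\tau$ and equals it on the chain. Shapley (1971) covers finite algebras, and the general case follows by Tychonoff's theorem.

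## 4 Main Results

Our only assumption concerns the divergence that is compared with relative entropy.

**Assumption 1.** The generator $g$ is regular, and $\kappa:=(1+g'''(1))/2\neq0$.

The power divergences, for which $g''(s)=s^{\alpha-2}$, satisfy this whenever $\alpha\ne1$. They include least squares ($\alpha=2$), Hellinger distance ($\alpha=1/2$) and empirical likelihood ($\alpha=0$). The assumption enters through the expansion

$$
W(u):=\log\big((g')^{-1}(u)\big)-u=-\kappa u^2+o(u^2)\qquad(u\to0). \tag{4.1}
$$

We abbreviate $\varepsilon_\eta(\mathcal M)=\varepsilon_\eta(\mathcal M;g_0,g)$.

**Theorem 1 (Dimension-Free Stability).** *Let Assumption 1 hold. For each $d>0$ there is a constant $c>0$, depending only on $d$ and $g$, with the following property. If a model on any $\sigma$-finite space satisfies $\varepsilon_\eta(\mathcal M)<c\,\eta^{40}$ for some $\eta\in(0,1]$, then:*

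1. *$\delta(\mathcal M)<d$.*
2. *For every strictly positive density $q$ there is one $p\in\mathcal M$ such that, for all generators $\psi$,*
$$D_\psi(p\|q)\le D_\psi(\mathcal M\|q)+d\,(\sup\psi'-\inf\psi').$$

*Proof.* **Part 1.** Suppose the claim fails. Then there are models $\mathcal M_n$, possibly on different spaces, and numbers $\eta_n\in(0,1]$ such that $\delta(\mathcal M_n)\ge d$ and $\varepsilon_{\eta_n}(\mathcal M_n)/\eta_n^{40}\to0$. For large $n$ we can choose $\lambda_n>0$ with

$$\lambda_n\to0,\qquad 3\lambda_n\le\eta_n,\qquad \varepsilon_{\eta_n}(\mathcal M_n)\le\lambda_n^{40}.$$

Put $t_n=\lambda_n^{5/2}$. Then $\varepsilon_{3\lambda_n}(\mathcal M_n)\le t_n^{16}$, so Lemma A.3 applies. We drop the index from $\lambda_n$ and $t_n$.

*Step 1: reduction to a fixed dimension.* Fix an integer $m>4/d$. Choose $0\le y_n\le1$ for which the difference defining $\delta(\mathcal M_n)$ exceeds $3d/4$, and round $y_n$ down to a multiple of $1/m$. The difference remains at least $d/2$. Let $\Omega_{n,j}=\{y_n=j/m\}$ for $0\le j\le m$.

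Call $(p(\Omega_{n,j}))_{j=0}^m$ the *image* of a density $p$. Let $K_n\subset\mathbb R^{m+1}$ be the closure of the image of $\mathcal M_n$, and let $H_n$ be its support function. Along a subsequence, $H_n$ converges locally uniformly to the support function $H$ of a compact convex subset $K$ of the simplex.

Let $a^{(j)}$ be the indicator vector of $\{j,\dots,m\}$. Our choice of $y_n$ gives

$$
\frac1m\sum_{j=1}^mH(a^{(j)})-H\Big(\frac1m\sum_{j=1}^m a^{(j)}\Big)\ge\frac d2. \tag{4.2}
$$

We contradict this by showing that $H$ is linear on the cone $\{a_0\le\dots\le a_m\}$.

*Step 2: a differential equation.* We claim that, in the sense of distributions on $U=(0,1)^{m+1}$,

$$
\sum_{j=0}^m a_j^2\,\partial_j\partial_iH=0\qquad(0\le i\le m). \tag{4.3}
$$

Constants in this step depend only on $m$ and $g$. Functions of vectors act coordinatewise. For $0<u\le1$, define almost everywhere

$$
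\Delta_u(a)=\sum_{e\in\{\pm e_0,\dots,\pm e_m\}}|\nabla H_n(a+ue)-\nabla H_n(a)|.
$$

The Hessian of $H_n$ is a positive semidefinite matrix of measures. Its trace has uniformly bounded mass on each bounded set, because the $H_n$ are uniformly Lipschitz. The gradients therefore have locally bounded variation, uniformly in $n$, and

$$
\int_U\Delta_u(a)\,da\le Cu. \tag{4.4}
$$

Fix $v=\pm e_i$. For almost every $a\in U$, put $x=\nabla H_n(a)$ and $x'=\nabla H_n(a+tv)$. Both belong to $K_n$. Since $x'$ maximizes the functional $a+tv$ over $K_n$,

$$
0\le (x-x')\cdot a\le t\,(x'-x)\cdot v\le t\Delta_t(a). \tag{4.5}
$$

Choose $r\in\mathcal M_n$ whose image is within $t^4$ of $x'$. Apply Lemma A.3 to $r$ and $y=\sum_ja_j1_{\Omega_{n,j}}$. It provides $b\in[0,2\lambda]$ and a member of $\mathcal M_n$ whose image $\tilde x$ satisfies

$$
\tilde x\cdot a\ge H_n(a)-4t^4,\qquad
(\tilde x-x')\cdot W(b-\lambda a)\le C\,(t\Delta_t+t^2)\log(1/t). \tag{4.6}
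$$

For $e=\pm e_j$, the first inequality and convexity give

$$
t^2\,\tilde x\cdot e\le H_n(a+t^2e)-H_n(a)+4t^4\le t^2\,\nabla H_n(a+t^2e)\cdot e+4t^4.
$$

Hence $|\tilde x-x|\le C(\Delta_{t^2}+t^2)$. We may therefore replace $\tilde x$ by $x$ in the second inequality of (4.6), at a cost of this order.

The coordinates of $x-x'$ sum to zero. So (4.1) and (4.5) give, uniformly in $a$ and $b$,

$$
(x-x')\cdot W(b-\lambda a)=\kappa\lambda^2\,(x'-x)\cdot a^2+o(\lambda^2)\,\Delta_t.
$$

Dividing by $\lambda^2t$, we obtain for almost every $a\in U$

$$
\kappa\,a^2\cdot\frac{\nabla H_n(a+tv)-\nabla H_n(a)}{t}
\le o(1)\frac{\Delta_t}{t}+\frac{C}{\lambda^2}\left[(\Delta_t+t)\log\frac1t+\frac{\Delta_{t^2}}{t}\right].
$$

Multiply by a test function $\chi\ge0$ supported in $U$, and integrate. By (4.4), the integral of the right side is $o(1)+O(\lambda^{-2}t\log(1/t))$, which tends to zero.

On the left, move the difference quotient onto $\chi a^2$. Since $\nabla H_n\to\nabla H$ boundedly and almost everywhere, the integral tends to $-\kappa\int\partial_v(\chi a^2)\cdot\nabla H\,da$. This limit is nonpositive for both signs of $v$, so it vanishes. As $\kappa\ne0$, (4.3) follows.

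*Step 3: linearity.* In the coordinates $w_j=1/a_j$, the vector field in (4.3) is $-\sum_j\partial/\partial w_j$. So for each $s\ge0$,

$$\nabla H\Big(\frac{a}{1+sa}\Big)=\nabla H(a)\qquad\text{for almost every }a\in U.$$

Apply this to all rational $s$, and then use the continuity of $H$ and the compactness of $K$. It follows that for *every* $a\in U$ there is $x\in K$ whose normal cone

$$N=\{y\in\mathbb R^{m+1}:x\cdot y=H(y)\}$$

contains $a/(1+sa)$ for all $s\ge0$. The cone $N$ is closed and convex, so it also contains

$$\log(1+a)=\int_0^1\frac{a}{1+sa}\,ds.$$

If the coordinates of $a$ are distinct, this point is interior to $N$. Otherwise some nonzero linear functional would be nonnegative on $N$ and vanish at $\log(1+a)$. It would then vanish at $a/(1+sa)$ for all $s\in[0,1]$. This is impossible, because the rational functions $s\mapsto a_j/(1+sa_j)$ have distinct poles and are linearly independent.

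Thus $H$ is linear near each point of the connected set $\{0<y_0<\dots<y_m<\log2\}$, and so it is linear on that set. The function $H$ is continuous and positively homogeneous, and it commutes with adding constants. Linearity therefore extends to $\{y_0\le\dots\le y_m\}$, contradicting (4.2).

**Part 2.** By Part 1 and Lemma A.4, there is $p\in\mathcal M$ with $E_s(p)\le E_s(r)+d$ for all $r\in\mathcal M$ and all $s\ge0$. Now apply (3.1). ∎

Letting $d$ tend to zero answers the question of the Introduction.

**Theorem 2 (Characterization).** *Let Assumption 1 hold. For any model $\mathcal M$, the following statements are equivalent.*

1. *$\mathcal M$ is submodular.*
2. *$\delta(\mathcal M)=0$.*
3. *For every density $q$ that dominates some member of $\mathcal M$, one $p\in\mathcal M$ minimizes $D_\psi(\cdot\|q)$ over $\mathcal M$ for all generators $\psi$.*
4. *There is $\eta>0$ such that, for every $q\in\mathcal N_\eta$, the $I$-projection of $q$ minimizes $D_g(\cdot\|q)$ over $\mathcal M$.*
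5. *$\liminf_{\eta\downarrow0}\eta^{-40}\varepsilon_\eta(\mathcal M)=0$.*

*Proof.* The implication $3\Rightarrow4$ follows from uniqueness of the $I$-projection. Statement 4 gives $\varepsilon_\eta(\mathcal M)=0$ for small $\eta$, and so implies 5. Theorem 1 gives $5\Rightarrow2$. The remaining implications are classical in substance. We prove them because $\mathcal M$ need not be compact.

**$2\Rightarrow3$.** Fix $r_0\in\mathcal M$ with $r_0\ll q$. Lemma A.4 gives $p_n\in\mathcal M$ with $E_c(p_n)\le E_c(r)+1/n$ for all $c\ge0$ and $r\in\mathcal M$. Subtracting $c-1$ gives

$$\int(p_n-cq)_+\,d\mu\le\int(r_0-cq)_+\,d\mu+1/n.$$

The integral on the right tends to zero as $c\to\infty$. By the Dunford–Pettis theorem, $(p_n)$ has a weak limit point $p$, and $p\in\mathcal M$. Each $E_c$ is weakly lower semicontinuous, so $E_c(p)\le E_c(r)$ for all $c$ and all $r\in\mathcal M$. Taking $r=r_0$ and letting $c\to\infty$ shows that $p\ll q$. Now apply (3.1).

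**$2\Rightarrow1$.** Since $h$ is a Choquet integral and is subadditive,

$$\sigma(A\cup B)+\sigma(A\cap B)=h(1_A+1_B)\le\sigma(A)+\sigma(B).$$

A density $p$ with $p(A)\le\sigma(A)$ for all $A$ satisfies $\langle p,y\rangle\le h(y)$ for all bounded $y$. It belongs to $\mathcal M$ by the Hahn–Banach theorem. So we may take $\mathcal L=\mathcal F$ and $\tau=\sigma$.

**$1\Rightarrow2$.** Given $0\le y\le1$ and an integer $m$, put $A_j=\{y>j/m\}$. Choose any $r_1,\dots,r_m\in\mathcal M$, let $u=\sum_jr_j$, and define

$$\tau_u(A)=\inf_{X\in\mathcal L}\{\tau(X)+u(A\setminus X)\},\qquad A\in\mathcal F.$$

The expression in braces is jointly submodular in $(A,X)$, so $\tau_u$ is submodular. It is also monotone, and it satisfies $r_j\le\tau_u\le u$ on $\mathcal F$ and $\tau_u\le\tau$ on $\mathcal L$. In particular $\tau_u(\emptyset)=0$ and $\tau_u(\Omega)=1$.

By the third result quoted in Section 3, some finitely additive probability below $\tau_u$ equals $\tau_u$ on the chain $(A_j)$. It lies below $u$, so it has a density $p$. Moreover $p\in\mathcal M$, and hence

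$$h(y)\ge\frac1m\sum_{j=1}^mp(A_j)\ge\frac1m\sum_{j=1}^mr_j(A_j).$$

Take the supremum over the $r_j$ and let $m\to\infty$. ∎

On a finite sample space, a different argument gives the optimal exponent. It also allows both divergences to be arbitrary.

**Theorem 3 (Second-Order Dichotomy).** *Let $\Omega$ be finite, with counting measure. Let $g_1,g_2$ be regular generators with $g_1'''(1)\ne g_2'''(1)$. If $\mathcal M$ is not submodular, there is $c>0$ such that the following hold for all small $\eta$.*

1. *For some $q\in\mathcal N_\eta$, the two projections of $q$ are at distance at least $c\eta^2$.*
2. *$\varepsilon_\eta(\mathcal M;g_1,g_2)\ge c\eta^4$.*

*Proof.* For $p\in\mathcal M$ with support $S$, let $\mathcal M_p=\{r\in\mathcal M:r\ll p\}\subset\mathbb R^S$. Let $N_p$ be its normal cone at $p$, and let $L_p=\operatorname{span}N_p$. Call $p$ *round* if

$$\operatorname{dist}(p+v,\mathcal M_p)=O(|v|^2)\qquad\text{as }v\to0\text{ in }L_p^\perp.$$

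Every point of a polytope is round. A relative boundary point of full support is round if it lies on a ball of the affine hull that is contained in $\mathcal M$.

*Step 1: there is a round point $p$ such that $L_p$ is not closed under coordinatewise squaring.* Suppose there is none. The space $L_p$ contains the constants. So at each round point it is a unital algebra, and it consists of the functions that are constant on the cells of some partition. There are finitely many such spaces.

We first show that $\mathcal M$ is a polytope. After deleting coordinates, we may assume that a relative interior point $x_0$ has full support. Let $x\notin\mathcal M$ be a density in the affine hull. The segment from $x_0$ to $x$ leaves $\mathcal M$ at a point $x_1$ of full support.

Approach $x_1$ from the relative interior and take nearest relative boundary points $p$. These tend to $x_1$, and they are eventually round and of full support. Each has a unique outer unit normal $\nu_p$ within the affine hull. The products $\nu_p\cdot(p-x_0)$ are bounded away from zero, so eventually $\nu_p\cdot(x-p)>0$. The supporting half-spaces at such points therefore exclude every such $x$. Since $L_p$ determines $\nu_p$ up to sign, there are finitely many of these half-spaces. Hence $\mathcal M$ is a polytope.

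Now let $p$ be interior to an edge. Then $L_p$ is an algebra of codimension one, so it has the form $\{y:y_i=y_j\}$. The edge is thus parallel to $e_i-e_j$. Consequently, each $y$ with distinct coordinates is maximized at a unique vertex, and this vertex depends only on the ordering of the coordinates. It follows that $\delta(\mathcal M)=0$, contrary to Theorem 2.

*Step 2: separation.* Fix the point $p$ from Step 1. The cone $N_p$ has nonempty interior in $L_p$, and squaring is a polynomial map. So some $y\in N_p$ has $y^2\notin L_p$.

For small $\lambda>0$, define a density $q$ on $S$ by $g_1'(p/q)=b-\lambda y$, where $b=O(\lambda)$ normalizes $q$. Then $q\in\mathcal N_{C\lambda}$, and $p$ is its $g_1$-projection.

Let $p'$ be its $g_2$-projection, and put $D=|p'-p|$. Lemma A.1 gives $D=O(\lambda)$. The vector $\nu=-g_2'(p'/q)$ is therefore $O(\lambda)$ and is normal to $\mathcal M_p$ at $p'$. With $\kappa'=(g_2'''(1)-g_1'''(1))/2$, we have

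$$\nu=-(b-\lambda y)-\kappa'(b-\lambda y)^2+o(\lambda^2)+O(D).$$

Choose $v\in L_p^\perp$ with $-\kappa'\,v\cdot y^2=1$. For $0<s\le1$, roundness gives $r\in\mathcal M_p$ with $r=p+s\lambda v+O(s^2\lambda^2)$. Hence

$$0\ge\nu\cdot(r-p')\ge s\lambda^3(1-o(1))-Cs^2\lambda^3-C\lambda D.$$

Fixing a small $s$ gives $D\ge c\lambda^2$. Taking $\lambda$ proportional to $\eta$ proves the first statement.

By Lemma A.1 and the first-order conditions, the total loss of any $r\in\mathcal M$ in the two problems is at least $c(|r-p|^2+|r-p'|^2)\ge cD^2/2$. This proves the second statement. ∎

**Remark 4.1.** Both exponents in Theorem 3 are optimal. Suppose all members of $\mathcal M$ have full support. Then both projections lie within $O(\eta)$ of $q$. In that region the objectives are uniformly smooth and strongly convex, and their gradients differ by $O(\eta^2)$. Adding the two first-order conditions shows that the projections differ by $O(\eta^2)$ and that the loss is $O(\eta^4)$.

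## 5 Discussion

### 5.1 Earlier Characterizations

The converses of Huber and Strassen (1973) and Schoot Uiterkamp (2025) are versions of the implication $3\Rightarrow1$ in Theorem 2. Their hypotheses give a common minimizer for a family that includes criteria of the type $E_c$, whose subgradients are built from indicator functions. Statement 4 supplies only two smooth objectives, and only for references within a factor $e^\eta$ of the model. The new implications are $4\Rightarrow1$ and $5\Rightarrow1$, together with their uniform version, Theorem 1.

The quantity $g'''(1)/g''(1)$ is the invariant that determines the affine connection of a divergence (Amari and Nagaoka, 2000). Subalgebras for the coordinatewise product, used in Theorem 3, appear in the classification by Ohara and Ishi (2018) of families that are both exponential and mixture families. That property does not imply agreement of projections. The family $\{p_1=p_3\}$ on three points has it and is not submodular.

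A complementary literature fixes an invariance property and characterizes the divergence; see Jiao et al. (2014) and Vecer (2026). Here the divergences are fixed and the constraint set is characterized.

### 5.2 The Condition on Third Derivatives

In Theorem 3, it is not enough that the generators be different, even when both are analytic. On three points, take $\mathcal M=\{p:p_1\ge p_3\}$ and

$$g_1'(s)=1-1/s,\qquad g_2'(s)=(1-1/s)+(1-1/s)^3.$$

For a strictly positive $q\notin\mathcal M$, let $p_1=p_3=(q_1+q_3)/2$ and $p_2=q_2$. Then $q/p=(1-a,1,1+a)$ for some $a>0$. The gradients of the two objectives at $p$ are $a(1,0,-1)$ and $(a+a^3)(1,0,-1)$, so $p$ minimizes both.

The two projections thus agree for every strictly positive reference. Yet $\mathcal M$ is not submodular: for $y=(0,1/2,1)$, we have $h(y)=1/2$, while the Choquet integral is $3/4$.

### 5.3 The Constants

The constant in Theorem 1 comes from compactness and is not explicit. We have not optimized the exponent 40. Remark 4.1 shows that it cannot be lowered below 4, and we do not know whether 4 suffices on general spaces.

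## 6 Stochastic Order and Random Set Examples

The constraints $P([0,\gamma])\le G(\gamma)$ of Example 1 in Tabri (2021) are indexed by a chain, so they define a submodular model. Artstein's inequalities for a nonempty random closed set also do, since the capacity functional is submodular.

The random interval constraints in Section 6 of that paper amount to $F_U\le F\le F_L$, where $F_L$ and $F_U$ are the distribution functions of the lower and upper endpoints. They describe the selections of the random interval $[F_L^{-1}(V),F_U^{-1}(V)]$, with $V$ uniform. This model is therefore submodular as well.

In all these cases, any strictly convex generator with a finite optimal value returns the $I$-projection, whenever the latter exists. If square integrability fails, one can use a generator with bounded derivative.

For least squares, a failure of submodularity gives an explicit bound once distant references are allowed.

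**Proposition 1.** *Let $T$ be the supremum of $|p(A)-p'(A)|$ over all sets $A$ and all references with finite least-squares value, where $p$ is the $I$-projection and $p'$ is the least-squares projection. Then, for all $C,D\in\mathcal F$,*

$$T\ge\sigma(C\cup D)+\sigma(C\cap D)-\sigma(C)-\sigma(D).$$

*Proof.* Put $A=C\cup D$ and $B=C\cap D$, and fix $\theta\in(0,1)$. Choose $r_1,r_2\in\mathcal M$ with $r_1(A)\ge\sigma(A)-\theta$ and $r_2(B)\ge\sigma(B)-\theta$. Let

$$r=(1-\theta)r_1+\theta r_2,\qquad y=1_B+\theta1_A,\qquad q_n\propto re^{ny}.$$

The $I$-projection $p_n$ of $q_n$ maximizes $n\langle p,y\rangle-I(p\|r)$. Since $I(r_2\|r)\le\log(1/\theta)$, comparison with $r_2$ gives $\liminf p_n(B)\ge\sigma(B)-2\theta$.

The least-squares projection $p_n'$ exists by the Hilbert projection theorem, and it minimizes $\int p^2e^{-ny}/r\,d\mu$. Comparison with $r$ and the Cauchy–Schwarz inequality give

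$$p_n'(A^c)^2\le r(A^c)\big(r(A^c)+e^{-n\theta}\big).$$

So $\liminf p_n'(A)\ge r(A)\ge\sigma(A)-2\theta$. Finally,

$$\sigma(C)+\sigma(D)\ge p_n'(A)+p_n'(B)\ge p_n'(A)+p_n(B)-T.$$

Let $n\to\infty$ and then $\theta\to0$. ∎

Consider now two marginal stochastic orders, as in Example 2 of Tabri (2021). On the unit square with Lebesgue measure, require $P(x_i\le\gamma)\le\gamma$ for $i=1,2$ and all $\gamma\in[0,1]$. Let $C=\{x_1\le1/2\}$ and $D=\{x_2\le1/2\}$, so that $\sigma(C)=\sigma(D)=1/2$.

The uniform density on the two diagonal quarter squares is feasible, and so is the uniform density on the other two. Hence $\sigma(C\cap D)=1/2$ and $\sigma(C\cup D)=1$, and Proposition 1 gives $T\ge1/2$.

Least squares solves each marginal problem, which is what the cyclic algorithm of Bhattacharya (2006) exploits. By Theorem 2, no divergence satisfying Assumption 1 reproduces the $I$-projection for the joint problem throughout any neighborhood $\mathcal N_\eta$.

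## Appendix A. Intermediate Technical Results

**Lemma A.1.** *For each regular generator $g$ there are $a,c>0$ with the following property. If $p,p',q$ are densities with $|p-q|\le aq$ and $p'\ll q$, then*

$$D_g(p'\|q)\ge D_g(p\|q)+\langle p'-p,g'(p/q)\rangle+c\|p'-p\|^2.$$

*Proof.* Choose $a$ so that $g''\ge1/2$ on $[1-2a,1+2a]$. Let $J$ be the even convex function with $J(0)=0$ and $J''=\frac12 1_{[-a,a]}$. Then

$$g(s)\ge g(\rho)+g'(\rho)(s-\rho)+J(s-\rho)\qquad(s\ge0,\ |\rho-1|\le a).$$

Put $s=p'/q$ and $\rho=p/q$, and integrate against $q$. By Jensen's inequality, the last term contributes at least $J(\|p'-p\|)$. Finally, $J(u)\ge cu^2$ on $[0,2]$. ∎

**Lemma A.2.** *Let $0\le y\le1$, $r\in\mathcal M$ and $\ell=h(y)-\langle r,y\rangle$. Let $0<\theta\le1/2$ and $0<\zeta\le\theta^2$. There are $p\in\mathcal M$ and a measurable function $0\le\beta\le1$ such that:*

1. *$h(y+\beta)\le\langle p,y+\beta\rangle+3\zeta$.*
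2. *$\langle p,\beta\rangle\le2\theta$, $\ \langle r,\beta\rangle\le\ell+2\theta$, and $h(y)\le\langle p,y\rangle+4\theta$.*
3. *$p\ge\zeta r$, and $r(\{p<\theta r/4\})\le\ell+4\theta$.*

*Proof.* Apply the minimax theorem to

$$L(p,\beta)=\langle p,y+\beta\rangle+\theta\langle r,1-\beta\rangle,$$

maximizing over $p\in\mathcal M$ and minimizing over the weak-star compact set $\{0\le\beta\le1\}\subset L_\infty(\mu)$. Let $V$ be the value. Choose an optimal $\beta$, and choose $p_0\in\mathcal M$ with $\min L(p_0,\cdot)\ge V-\zeta$. Then

$$V-\zeta\le\min L(p_0,\cdot)\le L(p_0,\beta)\le\sup L(\cdot,\beta)=V.$$

Since $\min L(p_0,\cdot)=\langle p_0,y\rangle+\int\min(p_0,\theta r)\,d\mu$, it follows that

$$
h(y+\beta)\le\langle p_0,y+\beta\rangle+\zeta,\qquad
\int\big[\beta(p_0-\theta r)_++(1-\beta)(\theta r-p_0)_+\big]d\mu\le\zeta.
$$

The second inequality gives $\langle p_0,\beta\rangle\le\theta+\zeta$. The first then gives

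$$\langle r,\beta\rangle\le h(y+\beta)-\langle r,y\rangle\le\ell+\theta+2\zeta\le\ell+2\theta.$$

Using the second inequality again,

$$r(\{p_0<\theta r/2\})\le\langle r,\beta\rangle+2\zeta/\theta\le\ell+4\theta.$$

Take $p=(1-\zeta)p_0+\zeta r$. As $0\le y+\beta\le2$, statement 1 follows. Statement 3 and the first two bounds in statement 2 are now immediate. Finally, $h(y)\le h(y+\beta)\le\langle p,y\rangle+2\theta+3\zeta$, and $3\zeta\le2\theta$. ∎

**Lemma A.3.** *Under Assumption 1 there are $C,\lambda_0>0$, depending only on $g$, with the following property. Let $0<\lambda\le\lambda_0$ and $t=\lambda^{5/2}$, and suppose $\varepsilon_{3\lambda}(\mathcal M)\le t^{16}$. For $y,r,\ell$ as in Lemma A.2, there are $p\in\mathcal M$ and $b\in[0,2\lambda]$ such that*

$$h(y)\le\langle p,y\rangle+4t^4,\qquad \langle p-r,W(b-\lambda y)\rangle\le C(\ell+t^2)\log(1/t).$$

*Proof.* Take $p$ and $\beta$ from Lemma A.2 with $\theta=t^4$ and $\zeta=t^{16}$. This gives the first inequality. Put

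$$z=y+\beta,\qquad \rho=(g')^{-1}(b-\lambda z),\qquad q=p/\rho.$$

The integral of $q$ is at least one when $b=0$ and at most one when $b=2\lambda$. Choose $b$ so that it equals one. For small $\lambda$ we have $|\log\rho|\le3\lambda$, so $q\in\mathcal N_{3\lambda}$.

By hypothesis, some $p'\in\mathcal M$ is within $2t^{16}$ of optimal for both $I(\cdot\|q)$ and $D_g(\cdot\|q)$. Lemma A.1 gives

$$c\|p'-p\|^2\le2t^{16}+\lambda\langle p'-p,z\rangle\le5t^{16}.$$

For every density $p''\ll p$,

$$I(p''\|q)-I(p\|q)=\langle p''-p,\log\rho\rangle+I(p''\|p). \tag{A.1}$$

Taking $p''=p'$ shows that $I(p'\|q)\ge I(p\|q)-Ct^8$. Hence $p$ itself is within $Ct^8$ of optimal for $I(\cdot\|q)$.

Now take $p''=(1-s)p+sr\in\mathcal M$ with $s=t^6$. Since $\int p\log(p''/p)\,d\mu\le0$, statement 3 of Lemma A.2 gives

$$
I(p''\|p)\le s\int r\log\Big(1+\frac{sr}{p}\Big)d\mu
\le s\left[\frac{4s}{\theta}+(\ell+4\theta)\log\Big(1+\frac1\zeta\Big)\right].
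$$

The left side of (A.1) is at least $-Ct^8$. Dividing (A.1) by $s$ therefore yields

$$\langle p-r,\log\rho\rangle\le C(\ell+t^2)\log(1/t).$$

Finally, $\log\rho=b-\lambda z+W(b-\lambda z)$. Replacing $z$ by $y$ changes the left side by at most $C\langle p+r,\beta\rangle\le C(\ell+4\theta)$. The term $b-\lambda y$ then contributes at most $\ell+4\theta$ in absolute value. ∎

**Lemma A.4.** *For every density $q$ and every $d>\delta(\mathcal M)$, there is $p\in\mathcal M$ such that $E_c(p)\le E_c(r)+d$ for all $c\ge0$ and all $r\in\mathcal M$.*

*Proof.* Put $e(c)=\sup_A\{cq(A)-\sigma(A)\}$. Then $e(c)\le E_c(r)$ for every $r\in\mathcal M$.

Fix $c_1,\dots,c_n\ge0$ and a probability vector $(a_i)$. By the minimax theorem,

$$
\inf_{p\in\mathcal M}\sum_ia_iE_{c_i}(p)=\max_{0\le y_i\le1}\Big\{\sum_ia_ic_i\langle q,y_i\rangle-h(y)\Big\},\qquad y=\sum_ia_iy_i.
$$

Let $\bar c$ be the nonincreasing step function on $[0,1]$ that takes the value $c_i$ on an interval of length $a_i$. Pointwise, $\sum_ia_ic_iy_i\le\int_0^y\bar c(s)\,ds$. So the expression in braces is at most

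$$\int_0^1\big[\bar c(s)\,q(\{y>s\})-\sigma(\{y>s\})\big]ds+\delta(\mathcal M)\le\sum_ia_ie(c_i)+\delta(\mathcal M).$$

Applying the minimax theorem again, now over $(a_i)$, gives

$$\inf_{p\in\mathcal M}\max_i\{E_{c_i}(p)-e(c_i)\}\le\delta(\mathcal M).$$

Both $E_c(p)$ and $e(c)$ are 1-Lipschitz in $c$. The function $E_c(p)-c$ is nonincreasing, and $e(c)-c$ decreases to a finite limit. A sufficiently long and fine grid therefore approximates $\sup_c\{E_c(p)-e(c)\}$ uniformly in $p$, which proves the lemma. ∎
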